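# Moments of an overcomplete order-3 tensor beyond the decomposition threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf T=\sum_{i\le n}\lambda_i a_i^{\otimes3}$ be a random tensor over $\mathbb R^d$ with $n=d^\theta$ terms, where $\theta>3/2$. We determine which statistics $\sum_i f(\lambda_i,a_i)$ low-degree polynomials can estimate from $\mathbf T$. The answer is an infinite staircase accumulating at $3/2$. The statistic given by $\lambda^k$ times a spherical harmonic of degree $m$ has the threshold $\theta=\frac{3k-m}{2(k-1)}$. An algorithm running in time $O(d^{4.1})$ estimates all statistics whose threshold exceeds $\theta$, and no polynomial of degree $d^{\Omega(1)}$ correlates with a statistic orthogonal to them.

Ding, d'Orsi, Liu, Steurer and Tiegel used a tensor network to lift $\mathbf T$ to the sixth moment of its components when $\theta<3/2$. Our bounds show that no low-degree polynomial extends this lifting past $3/2$. On the other hand, the second moment can be computed up to $\theta=2$, and the law of the weights can be learned with error $O(\theta-3/2)$.

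The algorithm contracts 3-edge-connected networks. The lower bounds come from inverting the moment map of the model as a power series of tensor networks.

## 1 Introduction

Tensor decomposition asks for a set of vectors given one of its moments. We study the random order-3 model

$$\mathbf T=\sum_{i\in[n]}\lambda_i\,a_i^{\otimes3}\in(\mathbb R^d)^{\otimes 3}.$$

The components $a_i$ are uniform on the unit sphere, the weights $\lambda_i$ have a fixed law $\mu\neq\delta_0$ on $[0,1]$, and all these variables are independent. The most studied case is that of *unit weights*, $\mu=\delta_1$.

Generic decompositions are unique up to $n\approx d^2/6$ [COV17], but known efficient algorithms stop much earlier. For unit weights, and up to logarithmic factors, a spectral algorithm reaches $n=d^{4/3}$ [HSSS16] and sum-of-squares reaches $n=d^{3/2}$ [MSS16]. For components on the hypercube, Wein [Wei23] proved that low-degree polynomials cannot find the heaviest component when $n\gg d^{3/2}$. Jha, Mazzali and Xu [JMX26] pass this threshold in subexponential time.

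The fast algorithm of Ding, d'Orsi, Liu, Steurer and Tiegel [DdL+22] starts with a *lifting* step. For $n\le d^{3/2}/\mathrm{polylog}(d)$, four copies of $\mathbf T$ are contracted into a spectral approximation of $\sum_i a_i^{\otimes6}$. Thus one moment of the components is computed from another before any component has been found. This suggests a question.

> Which other moments of the hidden decomposition can be computed from $\mathbf T$ when the rank is too large to decompose it?

We answer it for all *linear statistics*

$$S_f=\frac1{\sqrt n}\sum_{i\in[n]}f(\lambda_i,a_i),\qquad f\in L^2_0 .$$

Here $L^2_0$ is the space of square-integrable functions of $(\lambda,a)$ with mean zero, so $\mathbb E S_f^2=\|f\|_2^2$. Following [SW22, Wei23], we measure hardness against polynomials in the entries of $\mathbf T$. Our lower bounds are unconditional for polynomials, and only evidence for other algorithms.

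Let $\mathcal H_m$ be the space of spherical harmonics of degree $m$. Call $(k,m)$ *admissible* if $k\ge1$, $0\le m\le 3k$ and $k\equiv m\pmod 2$. For admissible pairs define

$$V_{k,m}=\{\lambda^kH(a)-\mathbb E[\lambda^kH(a)]:H\in\mathcal H_m\},\qquad \theta_{k,m}=\frac{3k-m}{2(k-1)},$$

with $\theta_{1,m}=\infty$. Let $\Pi_\theta$ be the orthogonal projection of $L_0^2$ onto the sum of the spaces $V_{k,m}$ with $\theta_{k,m}>\theta$.

**Theorem 1.1 (The staircase).** *Fix $\theta>3/2$ different from every $\theta_{k,m}$, and let $n=\lceil d^\theta\rceil$. There is $c=c(\theta,\mu)>0$ such that the following hold uniformly over $f\in L^2_0$ with $\|f\|_2=1$.*

*(a) Some polynomial $p$ of constant degree, which can be evaluated in time $O(d^{4.1})$, satisfies*
$$\mathbb E\,(p(\mathbf T)-S_f)^2\le\|f-\Pi_\theta f\|_2^2+O(d^{-c}).$$

*(b) Every polynomial $p$ of degree at most $c\sqrt{n/d^{3/2}}$ satisfies*
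$$\mathbb E\,(p(\mathbf T)-S_f)^2\ge\|f-\Pi_\theta f\|_2^2-O(d^{-c}).$$

So low-degree polynomials recover the projection of $f$ onto an explicit finite list of moments, and nothing more. The first thresholds are as follows.

| Moment | Values of $k$ | Thresholds $\theta_{k,m}$ |
|---|---|---|
| $\sum_i\lambda_i^k$ | $2,4,6,8,\dots$ | $3,\ 2,\ 9/5,\ 12/7,\dots$ |
| $\sum_i\lambda_i^ka_i$ | $1,3,5,7,\dots$ | $\infty,\ 2,\ 7/4,\ 5/3,\dots$ |
| $\sum_i\lambda_i^k(a_ia_i^\top-\mathrm{Id}/d)$ | $2,4,6,8,\dots$ | $2,\ 5/3,\ 8/5,\ 11/7,\dots$ |

For $m\ge3$, the only pair with threshold above $3/2$ is $(1,3)$, which is read off from $\mathbf T$ itself. If $\mu$ has a density and $\theta<2$, then $\mathbf T$ determines every $S_f$ by [COV17], so the steps below $2$ are purely computational.

In the model of [DdL+22] we obtain more precise statements.

**Theorem 1.2 (Lifting and lowering).** *Consider unit weights. There is $c>0$ such that the following hold when $n/d^{3/2}\to\infty$ and $2\le D\le c\sqrt{n/d^{3/2}}$.*

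*(a) Every $d^3\times d^3$ matrix $P$ of polynomials of degree at most $D$ satisfies, in spectral norm,*
$$\Big(\mathbb E\,\Big\|P(\mathbf T)-\sum_i a_i^{\otimes3}(a_i^{\otimes3})^\top\Big\|^2\Big)^{1/2}\ge\frac12-o(1).$$

*(b) Over $d\times d$ matrices $P$ of polynomials of degree at most $D$,*
$$\min_P\ \frac1n\,\mathbb E\,\Big\|P(\mathbf T)-\sum_ia_ia_i^\top\Big\|_F^2=(1+o(1))\,\frac{2n}{2n+d^2}.$$

The lifting of [DdL+22] has spectral error $1/\mathrm{polylog}(d)$. Part (a) shows that its range cannot be extended by using other networks, even ones with $d^{\Omega(1)}$ nodes. For scale, the constant matrix $\frac12\mathrm{Id}$ is within $\frac12$ of every positive semidefinite matrix of norm at most one.

When $\mu$ is unknown, a second staircase appears, with steps at $\theta=3,\frac94,2,\frac{15}8,\dots$

**Theorem 1.3 (The law of the weights).** *Let $\mu,\nu$ be fixed laws on $[0,1]$ whose even moments first differ at order $k\ge4$. Let $n\ge d^{3/2}$ and $\tau=d^{3k/2}/n^{k-2}$.*

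*(a) If $\tau\to\infty$, a test running in time $O(d^{4.1})$ distinguishes the two models with high probability.*

*(b) There is $c=c(\mu)>0$ such that every polynomial $p$ of degree at most $c\,\tau^{-1/(2k)}$ satisfies*
$$|\mathbb E_\nu\, p(\mathbf T)-\mathbb E_\mu\, p(\mathbf T)|\le O(\sqrt\tau)\,\sqrt{\mathrm{Var}_\mu\, p(\mathbf T)}.$$

As a consequence, $\mu$ can be learned efficiently within Wasserstein distance $O(\theta-3/2)$, with a matching low-degree obstruction (Corollary 7.2).

The closest earlier work is [Wei23], which estimates a single component and finds a single threshold. We borrow its idea of forbidding repeated indices in a network. Its lower bound, like those of Sohn and Wein [SW25], works through orthogonal expansions in the hidden variables, and so does ours. Kunisky, Moore and Wein [KMW24] use closed networks to test Wishart-like tensors against Gaussian ones; see also [DK26]. Their order-3 threshold $d^3$ agrees with the case $k=4$ of Theorem 1.3. At the later steps both hypotheses are easy to tell from a Gaussian, so comparison with a Gaussian is not available. For matrices, cycles with distinct indices estimate spectral moments [LNW14, KV17], and Wishart matrices have an infinite sequence of phase transitions [CW19]. We know of no earlier classification of what can be estimated from $\mathbf T$ above rank $d^{3/2}$.

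We do not expect our range of degrees to be optimal. The algorithm of [JMX26] suggests that Theorem 1.1(b) holds up to degree about $(n/d^{3/2})^2$ when $\theta<2$.

## 2 Preliminaries

**Organization.** Section 3 explains the ideas. Section 4 gives the algorithm and states two estimates, which are proved in Sections 5 and 6. Section 7 deduces the theorems above.

**Notation for tensors.** We write $\mathcal S$ for the symmetric tensors in $(\mathbb R^d)^{\otimes3}$, and $Y(a)=\langle Y,a^{\otimes3}\rangle$ for $Y\in\mathcal S$. A symmetric tensor is *traceless* if contracting two of its modes gives zero. Scalars and vectors count as traceless. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Notation for probability and asymptotics.** The $L^2$ norm is $\|\cdot\|_2$, and $\mu_j=\mathbb E\lambda^j$. Limits are taken as $d\to\infty$. Implicit constants may depend on $\mu$, $\theta$ and a fixed pair $(k,m)$, but never on $f$ or the degree bound $D$. Time means arithmetic operations. We put

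$$\rho=\frac{d^{3/2}}n,\qquad s_{k,m}=\frac{d^{(3k-m)/2}}{n^{k-1}}=n\,d^{-m/2}\rho^k .$$

Comparing consecutive terms shows that

$$\sum_{j=k}^D(xj)^j\le2(xk)^k\qquad\text{if } 0\le xD\le \frac1{2e}.\tag{2.1}$$

**The sphere.** Let $d_r=d(d+2)\cdots(d+2r-2)$. A standard Gaussian vector is $g=\|g\|a$ with $a$ uniform and independent of $\|g\|$, and $\mathbb E\|g\|^{2r}=d_r$. Hence odd moments of $a$ vanish, and Wick's formula gives

$$\mathbb E[a_{x_1}\cdots a_{x_{2r}}]=\frac1{d_r}\sum_{\pi}\prod_{\{v,w\}\in\pi}\delta_{x_vx_w}.\tag{2.2}$$

The sum is over the $(2r-1)!!\le r^r$ perfect matchings of $[2r]$.

The elements of $\mathcal H_m$ are the functions $H(a)=\langle A,a^{\otimes m}\rangle$ with $A$ symmetric and traceless. By (2.2),

$$\|H\|_2^2=m!\,\|A\|_F^2/d_m.\tag{2.3}$$

The spaces $\mathcal H_m$ are mutually orthogonal. On the sphere, a homogeneous polynomial of degree $r$ lies in $\mathcal H_r\oplus\mathcal H_{r-2}\oplus\cdots$.

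**Tensor networks.** A *network* with $k$ nodes and $m$ legs is a perfect matching $\pi$ of the set consisting of three ports for each node together with the $m$ legs. A pair of ports is an *edge*, and a pair of legs is a *strand*. We write $e(\pi)$ for the number of edges. Without strands, $e(\pi)=(3k-m)/2$.

Placing $Y$ at every node, identifying matched indices and summing over the port indices gives a tensor $\pi[Y]\in(\mathbb R^d)^{\otimes m}$. Each strand contributes an identity matrix. See [MW19] for background.

## 3 Techniques

This section is informal, and the proofs do not rely on it.

**Where the thresholds come from.** As in [DdL+22], expand $\pi[\mathbf T]$ as a sum over colorings of the nodes by indices in $[n]$. The constant colorings give $\sum_i\lambda_i^ka_i^{\otimes m}$, whose fluctuations have squared norm about $n$. The colorings with $k$ distinct colors give noise of squared norm about $n^kd^{-e(\pi)}$. The ratio is $s_{k,m}$, and it is large exactly when $\theta<\theta_{k,m}$.

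**Controlling the other colorings.** A color class with $r$ outgoing edges and legs contributes a factor $nd^{-r/2}$ to the variance. Classes with $r\le2$ cost more than single nodes, so we use 3-edge-connected networks. We also give each edge its own block of coordinates. Colorings that use different sets of colors then become orthogonal.

**Lower bounds without noise.** To show that $S_f$ is hard to estimate, we construct a random variable $h$ of small norm that has the same correlation as $S_f$ with every low-degree polynomial. Since $\mathbf T$ has no additive noise, $h$ must be built from the components themselves.

Tilt the law of the summand $X=\lambda a^{\otimes3}$ by $e^{\langle Y,X\rangle}$. The condition on $h$ says that $h$ and $S_f$ have the same tilted mean up to order $D$ in $Y$. We change variables from $Y$ to the tilted mean of $X$, which is the classical mean parametrization of an exponential family. A polynomial in this mean has an unbiased estimator given by a U-statistic [Hoe48]. That U-statistic is our $h$.

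**Inverting the moment map.** The change of variables is a power series in about $d^3$ variables, but all its terms are tensor networks. If every edge carries a factor $1/d$, then substituting networks into a network never produces a positive power of $d$. The inversion therefore reduces to an inequality in one real variable.

## 4 The algorithm and the two main estimates

We first define the networks. Put $\mathbf T^{(1)}=\mathbf T$ and

$$\mathbf T^{(j+2)}_{xyz}=\sum_{u,v,w}\mathbf T^{(j)}_{xuv}\,\mathbf T_{yvw}\,\mathbf T_{zwu}.\tag{4.1}$$

For even $k\ge2$, define the networks $G_{k,0}$, $G_{k,2}$ and $G_{k+1,1}$ by

$$G_{k,0}[\mathbf T]=\langle\mathbf T^{(k-1)},\mathbf T\rangle,\qquad G_{k,2}[\mathbf T]_{xx'}=\sum_{y,z}\mathbf T^{(k-1)}_{xyz}\mathbf T_{x'yz},\qquad G_{k+1,1}[\mathbf T]_{w}=\sum_{x,x'}G_{k,2}[\mathbf T]_{xx'}\mathbf T_{xx'w}.$$

Fix a partition of $[d]$ into sets $J_1,J_2,J_3$ whose sizes differ by at most one.

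> **Algorithm 4.1 (Moment estimation).**
>
> **Input:** $\mathbf T$, an admissible pair $(k,m)$ with $k\ge2$ and $m\le2$, and $H=\langle A,a^{\otimes m}\rangle\in\mathcal H_m$.
>
> **Output:** An estimate of $\sum_i\lambda_i^kH(a_i)$.
>
> Let $q=(3k-m)/2$, $b=\lfloor d/(3q)\rfloor$ and $\gamma=d_q/b^q$.
>
> 1. **Splitting.** Write $A=A_1+A_2+A_3$, where $A_\alpha$ is symmetric and traceless, has norm $O(\|A\|_F)$, and vanishes whenever one of its indices is in $J_\alpha$.
> 2. **Contraction.** For each $\alpha$, assign disjoint sets $I_\varepsilon\subseteq J_\alpha$ of size $b$ to the $q$ edges $\varepsilon$ of $G_{k,m}$. Compute $G_{k,m}[\mathbf T]$ with the index of each edge $\varepsilon$ restricted to $I_\varepsilon$. Call the result $Q_\alpha$.
> 3. Return $\widehat M=\gamma\sum_\alpha\langle A_\alpha,Q_\alpha\rangle$.

**Theorem 4.2 (Accuracy and running time).** *Let $n\ge d^{3/2}$ and fix $(k,m)$. Algorithm 4.1 runs in time $O(d^{4.1})$, or $O(d^5)$ without fast matrix multiplication. For arbitrary deterministic weights in $[0,1]$,*
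$$\frac1n\,\mathbb E\Big(\widehat M-\sum_i\lambda_i^kH(a_i)\Big)^2\le O\Big(\frac1{s_{k,m}}+\frac1d+\mathbf 1_{m=1}\frac n{d^2}\Big)\|H\|_2^2 .$$

For $f\in L_0^2$ and admissible $(k,m)$, let $f_{k,m}$ be the projection onto $\mathcal H_m$ of the function $a\mapsto\mathbb E_\lambda[\lambda^kf(\lambda,a)]$. Then $\|f_{k,m}\|_2\le\|f\|_2$, and $f_{k,m}=0$ exactly when $f\perp V_{k,m}$. From now on, sums over $(k,m)$ run over admissible pairs.

**Theorem 4.3 (Certificates).** *There is $C_1=C_1(\mu)\ge1$ such that the following holds whenever*
$$D\sqrt\rho\le\frac1{8eC_1}.\tag{4.2}$$
*For every $f\in L_0^2$ there is a random variable $h=h_1+\dots+h_D$ with these properties.*

1. *$\mathbb E[p(\mathbf T)S_f]=\mathbb E[p(\mathbf T)h]$ for every polynomial $p$ of degree at most $D$.*
2. *For $j\ge2$, $h_j$ is orthogonal to every linear statistic.*
3. *$\displaystyle\|h_j\|_2\le(C_1j)^j\sum_{(k,m):\,k\le j}\sqrt{s_{j,m}}\,\|f_{k,m}\|_2$.*

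*In particular, by (2.1),*
$$\|h\|_2\le2\sum_{(k,m):\,k\le D}(C_1k)^k\sqrt{s_{k,m}}\,\|f_{k,m}\|_2.\tag{4.3}$$

We call $h$ the *certificate* of $f$.

## 5 Estimating moments via tensor networks

In this section we prove Theorem 4.2.

### 5.1 Connectivity of the networks

For a set $B$ of nodes, let $\partial B$ count the edges leaving $B$ and the legs attached to $B$.

**Lemma 5.1.** *The network $G_{k,m}$ is connected. Every nonempty proper set $B$ of nodes has $\partial B\ge3$, with one exception: if $m=1$, the complement of the node carrying the leg has $\partial B=2$.*

*Proof.* We first show that $G_{k,0}$ is 3-edge-connected. The network $G_{2,0}$ is a triple edge. By (4.1), $G_{k+2,0}$ arises from $G_{k,0}$ by replacing its last node with a triangle. A cut that does not split the triangle is a cut of $G_{k,0}$. Otherwise one side contains exactly one node $x$ of the triangle. If this side is $\{x\}$, the cut has three edges. If not, moving $x$ across removes at least two cut edges, adds at most one, and gives a cut of $G_{k,0}$. The claim follows by induction.

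The network $G_{k,2}$ arises by breaking one edge of $G_{k,0}$ into two legs. This preserves connectedness and decreases no $\partial B$.

The network $G_{k,1}$ arises by subdividing an edge of $G_{k-1,0}$ with a node $w$ that carries the leg. If $B$ splits the old nodes, at least three edges leave it. The remaining sets are $\{w\}$ and its complement, with $\partial B=3$ and $\partial B=2$. ∎

### 5.2 Implementation and running time

For $m\le1$ the splitting is immediate. For $m=2$, divide $A$ into blocks according to $J_1,J_2,J_3$. Each symmetric pair of off-diagonal blocks is traceless and avoids one part. For $\alpha=2,3$, the same holds for
$$A_{J_\alpha J_\alpha}-\frac{\operatorname{tr}A_{J_\alpha J_\alpha}}{|J_1|}\,\mathrm{Id}_{J_1},$$
whose norm is $O(\|A\|_F)$ by Cauchy–Schwarz. What remains of $A$ is traceless and supported on $J_1\times J_1$. Grouping these pieces gives $A_1,A_2,A_3$.

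Each use of (4.1) takes one matrix product of shape $(d^2\times d)(d\times d^2)$ and one of shape $(d^2\times d^2)(d^2\times d)$. Restricting indices only shrinks these matrices. Both products cost $O(d^5)$ naively. The two shapes have the same exponent, and an $(N\times\sqrt N)(\sqrt N\times N)$ product costs $O(N^{2.05})$ [LU18], which gives $O(d^{4.1})$. The other operations cost $O(d^4)$.

### 5.3 Bounding the colorings

By the triangle inequality and (2.3), it suffices to treat one piece $A_\alpha$. So assume that $A$ avoids all the sets $I_\varepsilon$. Let $P_\varepsilon$ be the coordinate projection onto $I_\varepsilon$, and let $v_1,\dots,v_m$ be the nodes carrying legs. The estimate equals $\sum_\phi t_\phi$, where $\phi$ runs over the colorings $[k]\to[n]$ and

$$t_\phi=\gamma\prod_{v}\lambda_{\phi(v)}\prod_{\varepsilon=vw}\langle a_{\phi(v)},P_\varepsilon a_{\phi(w)}\rangle\cdot\langle A,a_{\phi(v_1)}\otimes\dots\otimes a_{\phi(v_m)}\rangle .$$

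Note that $\gamma=O(1)$.

**Constant colorings.** These contribute $\sum_i\lambda_i^kH(a_i)w(a_i)$, where $w(a)=\gamma\prod_\varepsilon\|P_\varepsilon a\|^2$. For a Gaussian vector $g$, the variables $\langle A,g^{\otimes m}\rangle$ and $\|P_\varepsilon g\|^2$ are independent. By homogeneity we get $\mathbb E[Hw]=\mathbb E[H]$ and, for $\ell=0,1,2$,

$$\mathbb E[H^2w^\ell]=\gamma^\ell\,\frac{d_m\,\big(\mathbb E\|P_\varepsilon g\|^{2\ell}\big)^q}{d_{m+\ell q}}\,\|H\|_2^2=(1+O(1/d))\,\|H\|_2^2 .$$

The independent variables $\lambda_i^kH(a_i)(w(a_i)-1)$ are therefore centered, and their sum has second moment $O(n/d)\|H\|_2^2$.

**Nonconstant colorings.** Suppose that $\phi$ is nonconstant and uses a color $i$ that $\psi$ does not use. By connectedness, some edge $\varepsilon$ has exactly one endpoint of color $i$ under $\phi$. Negating the coordinates of $a_i$ in $I_\varepsilon$ preserves the distribution, negates $t_\phi$ and fixes $t_\psi$. Hence $\mathbb E[t_\phi t_\psi]=0$. At most $k^k$ colorings use a given set of colors, so

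$$\mathbb E\Big(\sum_{\phi\text{ nonconstant}}t_\phi\Big)^2\le k^k\sum_{\phi\text{ nonconstant}}\mathbb E\,t_\phi^2 .$$

In $t_\phi$, a monochromatic edge gives a factor at most $1$. A bichromatic edge gives a factor of $L^2$ norm at most $d^{-1/2}$. The factor containing $A$ has $L^2$ norm $O(\|H\|_2)$. Each factor is homogeneous of bounded degree in each component, so Gaussian hypercontractivity gives the same bounds, up to constants, in every fixed $L^p$. If $\phi$ has $\beta$ bichromatic edges, Hölder's inequality now gives $\mathbb E\,t_\phi^2=O(d^{-\beta})\|H\|_2^2$.

Fix the partition of the nodes into $r\ge2$ color classes. At most $n^r$ colorings induce it, and $2\beta+m=\sum_B\partial B$, summed over the classes. Outside the exception in Lemma 5.1 we have $\beta\ge(3r-m)/2$. Since $\rho\le1$,

$$n^rd^{-\beta}\le\frac n{s_{r,m}}\le\frac n{s_{k,m}}.$$

In the exceptional case $m=1$ and $r=\beta=2$, so $n^rd^{-\beta}=n^2/d^2$. Summing over the $O(1)$ partitions proves Theorem 4.2. ∎

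## 6 Certificates via inversion of the moment map

In this section we prove Theorem 4.3. All power series are Taylor series at $0$ in the variable $Y\in\mathcal S$.

### 6.1 From power series to random variables

Let $X=\lambda a^{\otimes3}$, and define

$$\widetilde X=\frac{\lambda\,d_3}{6\mu_2}\,W(a),\qquad W(a)_{xyz}=a_xa_ya_z-\frac{a_x\delta_{yz}+a_y\delta_{xz}+a_z\delta_{xy}}{d+4}.$$

For even $i$ we have $\mathbb E[W(a)Y(a)^i]=0$. For odd $i$, put $r=(3i+3)/2$. Then

$$\mathbb E[W(a)Y(a)^i]=\frac1{d_r}\Big(\sum_{\pi\text{ with no strand}}\pi[Y]-\frac{3(i-1)}{d+4}\sum_{\pi\text{ with one strand}}\pi[Y]\Big),\tag{6.1}$$

where $\pi$ runs over networks with $i$ nodes and three legs. Indeed, by (2.2) the cubic term of $W$ gives every network the coefficient $1/d_r$. The linear terms subtract $\frac1{(d+4)d_{r-1}}=\frac{d+3i+1}{(d+4)d_r}$ from each network that has a strand.

The cases $i=0,1$ give $\mathbb E\widetilde X=0$ and $\mathbb E[\widetilde X\langle Y,X\rangle]=Y$. Since $a$ is a partial trace of $a^{\otimes3}$, the tensor $\widetilde X$ is a linear function of $X$. Hence $\widetilde X=\Sigma^{-1}X$, where $\Sigma$ is the covariance of $X$ on $\mathcal S$. By (2.2),
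$$\langle Y,\Sigma Y\rangle=\frac{\mu_2}{d_3}\big(6\|Y\|_F^2+9\|\operatorname{tr}Y\|^2\big).$$
As $d_3\le15d^3$, we conclude that

$$\mathrm{Cov}(\widetilde X)=\Sigma^{-1}\preceq\sigma\,\mathrm{Id},\qquad\sigma=\frac{5d^3}{2\mu_2}.\tag{6.2}$$

Define

$$Z(Y)=\mathbb E\,e^{\langle Y,X\rangle},\qquad\Psi(Y)=\frac{\mathbb E[\widetilde Xe^{\langle Y,X\rangle}]}{Z(Y)} .$$

We call $\Psi$ the *moment map*. It equals $Y$ plus terms of higher degree, so it has a compositional inverse $\Phi$.

Let $F$ be a scalar power series. Write $F(\Phi(Y))=\sum_{j\ge0}\langle U_j,Y^{\otimes j}\rangle$ with $U_j\in(\mathbb R^d)^{\otimes3j}$. With $(n)_j=n(n-1)\cdots(n-j+1)$, define

$$h_j[F]=\frac1{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\langle U_j,\widetilde X_{i_1}\otimes\dots\otimes\widetilde X_{i_j}\rangle,$$

where $\widetilde X_i$ is formed from $(\lambda_i,a_i)$. By polarization, $h_j[F]$ does not depend on the choice of $U_j$. It is linear in $F$, and it depends only on the terms of $F$ of degree at most $j$.

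**Lemma 6.1.** *Let $D\le n/2$ and $h=\sum_{j=0}^Dh_j[F]$. Then $\mathbb E[he^{\langle Y,\mathbf T\rangle}]$ and $F(Y)Z(Y)^n$ agree through degree $D$. For $1\le j\le D$,*
$$\|h_j[F]\|_2\le(2j\sigma/n)^{j/2}\,\|U_j\|_F .$$
*For $j\ge2$, $h_j[F]$ is orthogonal to every linear statistic.*

*Proof.* For distinct indices, independence gives
$$\mathbb E\big[\widetilde X_{i_1}\otimes\dots\otimes\widetilde X_{i_j}\,e^{\langle Y,\mathbf T\rangle}\big]=Z^n\,\Psi^{\otimes j}.$$
Thus $\mathbb E[he^{\langle Y,\mathbf T\rangle}]=Z^n\sum_{j\le D}\langle U_j,\Psi^{\otimes j}\rangle$. Through degree $D$, the last sum equals $F\circ\Phi\circ\Psi=F$.

Since $\widetilde X$ is centered, a summand of $h_j[F]$ is orthogonal to any function that does not depend on one of its $j$ components. This proves the last claim. It also shows that each summand correlates with at most $j!$ summands. By (6.2), each has second moment at most $\sigma^j\|U_j\|_F^2$. Hence
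$$\|h_j[F]\|_2^2\le\frac{j!}{(n)_j}\,\sigma^j\|U_j\|_F^2\le(2j\sigma/n)^j\,\|U_j\|_F^2 .\qquad∎$$

### 6.2 Substituting networks into networks

Put $N_\pi(Y)=d^{-e(\pi)}\pi[Y]$. We write $N_\pi(Y_1,\dots,Y_k)$ for the multilinear version, with a possibly different tensor at each node.

**Lemma 6.2.** *Let $\pi$ have $k$ nodes and $m$ legs, and let $\pi_1,\dots,\pi_k$ have three legs each. Then*
$$N_\pi\big(N_{\pi_1}(Y),\dots,N_{\pi_k}(Y)\big)=\eta\,N_{\pi'}(Y)$$
*for some $0<\eta\le1$ and some network $\pi'$ with $m$ legs whose nodes are those of $\pi_1,\dots,\pi_k$.*

*Proof.* Identify the legs of $\pi_v$ with the ports of node $v$ of $\pi$. The pairs of all the matchings join into disjoint paths and some number $\ell$ of closed loops. The paths define $\pi'$, and each loop contributes a factor $d$. So the identity holds with
$$\log_d\eta=\ell+e(\pi')-e(\pi)-\sum_ve(\pi_v).$$

Every loop contains an edge of $\pi$. A path that forms an edge of $\pi'$ either is a single edge of some $\pi_v$ or passes through a pair of $\pi$. In the second case that pair is an edge of $\pi$, because the path does not end at a leg of $\pi$. Therefore $\ell+e(\pi')\le e(\pi)+\sum_ve(\pi_v)$. ∎

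Fix a degree $j\ge1$. A *network series* with $m$ legs is a power series whose homogeneous parts are linear combinations of the $N_\pi$ with $m$ legs. For such a series $G$ and $t>0$, let

$$|G|_t=\min\sum_\pi|c_\pi|\,t^{\,\#\mathrm{nodes}(\pi)},$$

where the minimum is over all sums $\sum_\pi c_\pi N_\pi$, using networks with at most $j$ nodes, that agree with $G$ through degree $j$. This quantity is subadditive. If $G'$ has no legs, taking disjoint unions of networks gives $|GG'|_t\le|G|_t|G'|_t$.

Let $\Theta$ be an $\mathcal S$-valued network series. It has no constant term, since a network with three legs needs a node. Multilinearity and Lemma 6.2 give

$$|\Theta|_t\le u\quad\Longrightarrow\quad|G\circ\Theta|_t\le|G|_u.\tag{6.3}$$

### 6.3 Inverting the moment map

**Lemma 6.3.** *There is an absolute constant $C_0\ge15$ such that, with $R=C_0\sqrt j$ and $u=1/(4R)$,*
$$|Z-1|_u\le\tfrac13,\qquad|1/Z|_u\le\tfrac32,\qquad|\Phi|_{u/2}\le u .$$

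*Proof.* Since $i!\ge(i/e)^i$, we have
$$(3i)^{3i/2}/i!\le(15\sqrt i)^i.\tag{6.4}$$
By (2.2) and $d_r\ge d^r$, the degree-$i$ part of $Z$ is a combination of at most $(3i)^{3i/2}$ terms $N_\pi$, each with coefficient at most $1/i!$. So $|Z-1|_u\le\sum_{i\ge1}(Ru)^i=\frac13$. Expanding $1/Z$ as a geometric series gives the second bound.

Let $B(Y)=\mathbb E[\widetilde Xe^{\langle Y,X\rangle}]-Y$. Its terms have odd degrees $i\ge3$, and its degree-$i$ part is $\frac{\mu_{i+1}d_3}{6\mu_2\,i!}$ times (6.1). In (6.1), a network with no strand has $r-3$ edges and a network with one strand has $r-2$ edges. Moreover $\mu_{i+1}\le\mu_2$ and $d_3/d_r\le d^{-(r-3)}$. Hence every $N_\pi$ has coefficient at most $i/i!$ in absolute value. The factor $1/(d+4)$ in (6.1) is what pays for the extra edge.

There are at most $(3i)^{(3i+3)/2}$ such networks. By (6.4), the absolute coefficients in degree $i$ sum to at most
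$$i\,(3i)^{3/2}(15\sqrt i)^i\le(C_0\sqrt i)^{i-1}$$
if $C_0$ is large enough. Thus $|B|_u\le u\sum_{i\ge2}(Ru)^{i-1}=u/3$.

The equation $\Psi(\Phi(Y))=Y$ can be rewritten as
$$\Phi=Y\cdot Z(\Phi)-B(\Phi).$$
Put $\Phi_0=0$ and $\Phi_{\ell+1}=Y\cdot Z(\Phi_\ell)-B(\Phi_\ell)$. These are $\mathcal S$-valued network series. Since $B$ has no constant or linear term, induction shows that $\Phi_\ell$ agrees with $\Phi$ through degree $\ell$. If $|\Phi_\ell|_{u/2}\le u$, then (6.3) gives
$$|\Phi_{\ell+1}|_{u/2}\le\frac u2\cdot\frac43+\frac u3=u.$$
Taking $\ell=j$ finishes the proof. ∎

Set $C_1=8C_0\sqrt{5/\mu_2}$.

**Lemma 6.4.** *Let $1\le j\le n/2$, and let $u$ be as in Lemma 6.3. If $G$ is a network series with $m$ legs and $A$ is a symmetric traceless tensor of order $m$, then*
$$\big\|h_j[\langle A,G\rangle]\big\|_2\le(C_1j\sqrt\rho)^j\,d^{m/4}\,\|A\|_F\,|G|_u .$$

*Proof.* Lemma 6.3 and (6.3) give $|G\circ\Phi|_{u/2}\le|G|_u$. So the degree-$j$ part of $G\circ\Phi$ is $\sum_\pi c_\pi N_\pi$ with $\sum_\pi|c_\pi|\le(8R)^j|G|_u$.

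If $\pi$ has a strand, then $\langle A,N_\pi\rangle=0$ because $A$ is traceless. Otherwise $\pi$ has $q=(3j-m)/2$ edges and $\langle A,N_\pi(Y)\rangle=\langle U,Y^{\otimes j}\rangle$, where $U$ is $d^{-q}A\otimes\mathrm{Id}^{\otimes q}$ with its modes permuted. This tensor has norm $d^{-q/2}\|A\|_F$. We may therefore choose $U_j$ with
$$\|U_j\|_F\le(8C_0\sqrt j)^j\,d^{-(3j-m)/4}\,\|A\|_F\,|G|_u .$$
Now apply Lemma 6.1, using $\sqrt{2j\sigma/n}\cdot8C_0\sqrt j\,d^{-3/4}=C_1j\sqrt\rho$. ∎

### 6.4 Putting things together

*Proof of Theorem 4.3.* Condition (4.2) implies $D\le n/2$. By independence,
$$\mathbb E[S_fe^{\langle Y,\mathbf T\rangle}]=F\,Z^n,\qquad\text{where } F=\sqrt n\;\mathbb E[fe^{\langle Y,X\rangle}]/Z .$$
Take $h_j=h_j[F]$. We have $h_0=0$ because $\mathbb Ef=0$. Powers of linear forms span all polynomials, so Lemma 6.1 gives properties 1 and 2.

For property 3, expand $F=\sum_{(k,m)}F_{k,m}$ with
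$$F_{k,m}=\frac{\sqrt n}{k!\,Z}\,\mathbb E\big[f_{k,m}(a)\,Y(a)^k\big].$$
Only pairs with $k\le j$ contribute to $h_j$. Fix one, write $f_{k,m}=\langle A,a^{\otimes m}\rangle$, and put $q=(3k-m)/2$. By (2.2), $F_{k,m}=\langle A,G\rangle$ with
$$G=\frac{\sqrt n\,d^{\,q}}{k!\,d_{q+m}}\cdot\frac1Z\sum_\pi N_\pi,$$
where $\pi$ runs over the networks with $k$ nodes, $m$ legs and no strand.

The number of these networks is $L=\binom{3k}m\,m!\,(2q-1)!!$. Observe that $L^2/m!$ counts the perfect matchings of two disjoint $3k$-sets that have exactly $m$ pairs joining the two sets. Hence $L^2/m!\le(3k)^{3k}$, and (6.4) gives $L/k!\le\sqrt{m!}\,R^k$. Since $d^{\,q}/d_{q+m}\le1/d_m$, Lemma 6.3 yields
$$|G|_u\le\frac{\sqrt{n\,m!}}{d_m}\cdot\frac32(Ru)^k\le\frac{\sqrt{n\,m!}}{d_m}.$$
By Lemma 6.4, (2.3) and $d_m\ge d^m$,
$$\|h_j[F_{k,m}]\|_2\le(C_1j\sqrt\rho)^j\sqrt n\,d^{-m/4}\,\|f_{k,m}\|_2=(C_1j)^j\sqrt{s_{j,m}}\,\|f_{k,m}\|_2 .$$
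Summing over $(k,m)$ proves property 3. ∎

## 7 Proofs of the main theorems

Let $\mathsf P_D$ be the orthogonal projection onto the polynomials in $\mathbf T$ of degree at most $D$. If $h$ is the certificate of $f$, then $\mathsf P_DS_f=\mathsf P_Dh$, and so $\|\mathsf P_DS_f\|_2\le\|h\|_2$.

### 7.1 The staircase

*Proof of Theorem 1.1.* Call an admissible pair *visible* if $\theta_{k,m}>\theta$. For $k\ge2$,
$$\theta_{k,m}=\frac32+\frac{3-m}{2(k-1)},\qquad s_{k,m}=\Theta\big(d^{(k-1)(\theta_{k,m}-\theta)}\big).$$
So finitely many pairs are visible, and each has $k=1$ or $m\le2$. Put $g=f-\Pi_\theta f$.

(a) We can write $\Pi_\theta f$ as a sum over visible pairs of functions $\lambda^kH_{k,m}-\mathbb E[\lambda^kH_{k,m}]$ with $\|H_{k,m}\|_2=O(1)$. To see this, fix $m$ and choose a maximal linearly independent subset of the relevant functions $\lambda^k\in L^2(\mu)$, centered if $m=0$. Its Gram matrix is invertible and does not depend on $d$.

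Terms with $k=1$ are computed exactly from $\mathbf T$ and its partial trace $\sum_i\lambda_ia_i$. For the other terms, run Algorithm 4.1, subtract the known mean and divide by $\sqrt n$. The errors in Theorem 4.2 are all $d^{-\Omega(1)}$. For the error $n/d^2$, note that a visible pair $(k,1)$ with $k\ge3$ forces $\theta<2$. The sum $p$ of these estimates satisfies $\|p-S_{\Pi_\theta f}\|_2=O(d^{-c})$. Therefore $\|p-S_f\|_2\le\|g\|_2+O(d^{-c})$.

(b) For small $c$, the degree bound $D$ satisfies (4.2). Let $h$ be the certificate of $g$. We have $g_{k,m}=0$ for visible pairs. Choose a constant $k_0$ with $n\rho^{k_0}\le1/d$. In (4.3) there are $O(1)$ nonzero terms with $k<k_0$. Each is $d^{-\Omega(1)}$, because its pair has $\theta_{k,m}<\theta$. There are at most $4^k$ values of $m$ for each $k$, so by (2.1) the remaining terms sum to at most
$$2\sqrt n\sum_{k=k_0}^D(4C_1k\sqrt\rho)^k=O\big(\sqrt{n\rho^{k_0}}\big)=O(d^{-1/2}).$$
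Thus $\|h\|_2\le O(d^{-c})\|g\|_2$, since each $\|g_{k,m}\|_2$ is at most $\|g\|_2$.

The best polynomial is $p=\mathsf P_DS_f$, which has $\|p\|_2\le1$. For this $p$,
$$\|g\|_2^2=\mathbb E[S_fS_g]=\mathbb E[(S_f-p)S_g]+\mathbb E[ph]\le\|S_f-p\|_2\,\|g\|_2+O(d^{-c})\|g\|_2 .$$
Hence $\|S_f-p\|_2\ge\|g\|_2-O(d^{-c})$. ∎

Certificates also limit the accuracy with which a visible moment can be estimated. Suppose that the certificate $h$ of some $g\in L_0^2$ has $h_1=0$. Then $h$ is orthogonal to all linear statistics, and $S_g-h$ is orthogonal to all polynomials $p$ of degree at most $D$. So $\langle f,g\rangle=\mathbb E[(S_f-p)(S_g-h)]$, and Cauchy–Schwarz gives

$$\|S_f-p\|_2^2\ge\frac{\langle f,g\rangle^2}{\|g\|_2^2+\|h\|_2^2}.\tag{7.1}$$

**Corollary 7.1 (Rates).** *Suppose that $\mu$ has infinite support and (4.2) holds. Fix an admissible pair with $k\ge2$, and let $H\in\mathcal H_m$ have norm one. Every polynomial $p$ of degree at most $D$ satisfies*
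$$\frac1n\,\mathbb E\Big(p(\mathbf T)-\sum_i\lambda_i^kH(a_i)\Big)^2=\Omega\Big(\frac1{1+s_{k,m}}\Big).$$

*Proof.* Let $f=\lambda^kH-\mathbb E[\lambda^kH]$, and let $g$ be its component orthogonal to all $V_{i,m}$ with $i<k$. Powers of $\lambda$ are linearly independent in $L^2(\mu)$, so $\langle f,g\rangle=\|g\|_2^2=\Theta(1)$. Also $g_{i,m'}=0$ unless $m'=m$ and $i\ge k$. Hence $h_1=0$, and $\|h\|_2^2=O(s_{k,m})$ by (4.3) and (2.1). Apply (7.1). ∎

In this setting, the error of Algorithm 4.1 is therefore optimal up to a constant factor whenever $m\in\{0,2\}$ and $1\le s_{k,m}\le d$.

### 7.2 Lifting and lowering with unit weights

For unit weights, $f_{k,m}$ is simply the projection $f_m$ of $f$ onto $\mathcal H_m$. We take $c=1/(8eC_1)$, so that (4.2) holds.

*Proof of Theorem 1.2(a).* Let $M=\sum_ia_i^{\otimes3}(a_i^{\otimes3})^\top$ and $\overline M=M-\mathbb EM$. The entries of $\overline M$ are $\sqrt n\,S_{f^I}$, where $f^I$ is the centered monomial indexed by $I\in[d]^6$. Only the harmonics $m\in\{2,4,6\}$ occur, and they are admissible only with $k\ge2$. By (4.3) and (2.1),
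$$\|\mathsf P_DS_{f^I}\|_2^2=O(1)\sum_ms_{2,m}\,\|f^I_m\|_2^2 .$$

For $H\in\mathcal H_m$ of norm one, (2.2) and (2.3) give $\|\mathbb E[H(a)a^{\otimes6}]\|_F^2=O(d^{-3-m/2})$. An orthonormal basis of $\mathcal H_m$ has at most $d^m$ elements, so $\sum_I\|f_m^I\|_2^2=O(d^{m/2-3})$. Since $s_{2,m}=d^{3-m/2}/n$, we obtain

$$\mathbb E\|\mathsf P_D\overline M\|_F^2=O(1),\qquad\text{whereas}\qquad\mathbb E\|\overline M\|_F^2=n\,(1-15/d_3).$$

Let $\Delta=M-P(\mathbf T)$ and $\epsilon^2=\mathbb E\|\Delta\|^2$. The nuclear norm of $\overline M$ is at most $2n$. The matrix $\overline M-\Delta=P(\mathbf T)-\mathbb EM$ has degree at most $D$, and $\|\Delta\|_F\le d^{3/2}\|\Delta\|$. Therefore

$$\mathbb E\|\overline M\|_F^2=\mathbb E\langle\overline M,\Delta\rangle+\mathbb E\langle\mathsf P_D\overline M,\overline M-\Delta\rangle\le2n\epsilon+O\big(\sqrt n+d^{3/2}\epsilon\big).$$

Dividing by $n$ and using $\rho\to0$ gives $\epsilon\ge\frac12-o(1)$. ∎

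*Proof of Theorem 1.2(b).* Expand $\sum_ia_ia_i^\top-\frac nd\mathrm{Id}$ in an orthonormal basis of the symmetric traceless matrices. Its total variance is $n(1-1/d)$. So it suffices to show that the optimal error for $S_H$ is $(1+o(1))\frac{2n}{2n+d^2}$, uniformly over $H=\langle A,a^{\otimes2}\rangle\in\mathcal H_2$ of norm one.

Let $a,a'$ be independent uniform unit vectors and $t=\langle a,a'\rangle$. The moments of $\sqrt d\,t$ converge to those of a standard Gaussian $z$.

*Upper bound.* Let $v=\sum_ia_i$ be the partial trace of $\mathbf T$. Then
$$\frac1{\sqrt n}\Big\langle A,\,G_{2,2}[\mathbf T]-\frac{vv^\top}d\Big\rangle=\Big(1-\frac1d\Big)S_H+\frac1{\sqrt n}\sum_{i\ne j}\kappa(a_i,a_j),\qquad\kappa(a,a')=\Big(t^2-\frac1d\Big)a^\top Aa' .$$
The kernel $\kappa$ is symmetric and odd in each argument. So the last term is orthogonal to $S_H$ and has second moment $2(n-1)\,\mathbb E\kappa^2$.

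The symmetric traceless matrices form an irreducible representation of $O(d)$ of dimension $(d-1)(d+2)/2$. Hence $\mathbb E\kappa^2$ depends on $A$ only through $\|A\|_F^2=d(d+2)/2$. Averaging over an orthonormal basis gives
$$\mathbb E\kappa^2=\frac d{d-1}\,\mathbb E\Big[\Big(t^2-\frac1d\Big)^2\Big(\frac{1+t^2}2-\frac{t^2}d\Big)\Big]=\frac{1+o(1)}{d^2}.$$
The best scalar multiple of this quadratic polynomial therefore has error $(1+o(1))\frac{2n}{2n+d^2}$.

*Lower bound.* The certificate of $H$ constructed in Section 6.4 has $h_1=0$ and $U_2=\frac{\sqrt n}2\,\mathbb E[H(a)\,X\otimes X]$. Put
$$K(t)=\langle a^{\otimes3},\Sigma^{-1}a'^{\otimes3}\rangle=\frac{d_3}6\Big(t^3-\frac{3t}{d+4}\Big).$$
The Funk–Hecke formula for $\mathcal H_2$ states that $\mathbb E[H(a)H(a')\varphi(t)]=\mathbb E\big[\varphi(t)\frac{dt^2-1}{d-1}\big]$ for bounded $\varphi$. Since $\mathrm{Cov}(\widetilde X)=\Sigma^{-1}$,
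$$\|h_2\|_2^2=\frac{\mathbb E[H(a)H(a')K(t)^2]}{2(n-1)}=(1+o(1))\,\frac{d^2}{2n}\cdot\frac{\mathbb E[(z^3-3z)^2(z^2-1)]}{36}.$$
The last expectation equals $36$. By property 3 of Theorem 4.3 and (2.1),
$$\sum_{j\ge3}\|h_j\|_2=O(\sqrt{s_{3,2}})=o\big(\sqrt{d^2/n}\big).$$
Thus $\|h\|_2^2=(1+o(1))\,d^2/(2n)$, and (7.1) with $f=g=H$ gives the matching bound. ∎

### 7.3 The law of the weights

*Proof of Theorem 1.3.* (a) Run Algorithm 4.1 with $m=0$ and $H=1$. Since $ns_{k,0}=\tau$, Theorem 4.2 gives
$$\mathbb E_\mu\big(\widehat M/n-\mu_k\big)^2=O(1/n+1/\tau),\tag{7.2}$$
and the same holds for $\nu$. Compare $\widehat M/n$ with $(\mu_k+\nu_k)/2$ and apply Chebyshev's inequality.

(b) Use the construction of Section 6 for $\mu$, and let $Z_\nu$ be the analogue of $Z$ for $\nu$. For small $c$, the degree bound $D$ satisfies $D\le n/2$, because $\tau^{1/(2k)}=n^{1/k}\sqrt\rho$. Take
$$F=(Z_\nu/Z)^n=(1+Q)^n,\qquad Q=(Z_\nu-Z)/Z,\qquad h=\sum_{j=0}^Dh_j[F].$$
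By Lemma 6.1, $\mathbb E_\mu[h\,p(\mathbf T)]=\mathbb E_\nu\,p(\mathbf T)$ for every polynomial $p$ of degree at most $D$.

The series $Q$ has no terms of degree below $k$. Hence $h_0[F]=1$, and $h_j[F]=0$ for $0<j<k$. Fix $j\ge k$. Lemma 6.3, applied to both laws, gives $|Q|_u\le\frac23\cdot\frac32=1$. Only the powers $Q^\ell$ with $\ell\le j/k$ contribute through degree $j$, so
$$|F-1|_u\le\sum_{1\le\ell\le j/k}\binom n\ell\le2n^{j/k}.$$
Lemma 6.4 with $m=0$ now gives $\|h_j[F]\|_2\le2\,(C_1j\,\tau^{1/(2k)})^j$. By (2.1), $\|h-1\|_2=O(\sqrt\tau)$. Finally,
$$\mathbb E_\nu\,p-\mathbb E_\mu\,p=\mathbb E_\mu[(h-1)(p-\mathbb E_\mu\,p)],$$
and Cauchy–Schwarz finishes the proof. ∎

The passage from moments to the Wasserstein distance $W_1$ below follows Kong and Valiant [KV17].

**Corollary 7.2.** *Fix $3/2<\theta\le3$ and let $n=\lceil d^\theta\rceil$. Given $\mathbf T$ and $n$, a polynomial-time algorithm outputs $\hat\mu$ with $W_1(\hat\mu,\mu)\le C(\theta-3/2)$ with high probability. Conversely, there are two laws at distance at least $(\theta-3/2)/C$ such that $|\mathbb E_\nu\, p-\mathbb E_\mu\, p|=o(\sqrt{\mathrm{Var}_\mu\, p})$ for all polynomials $p$ up to degree $d^{\Omega(1)}$. Here $C$ is an absolute constant.*

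*Proof.* Let $k^*=4\theta/(2\theta-3)$. The quantity $d^{3k/2}/n^{k-2}$ grows polynomially for $k<k^*$ and decays polynomially for $k>k^*$.

The bound (7.2) holds for every even $k\ge2$, so all even moments of order below $k^*$ can be estimated within $o(1)$. A linear program finds a law $\hat\mu$ on a grid of mesh $1/d$ that matches these estimates within $o(1)$. Extend any 1-Lipschitz function on $[0,1]$ that vanishes at $0$ evenly to $[-1,1]$. By Jackson's theorem it is uniformly within $O(1/k^*)$ of an even polynomial of degree below $k^*$, with an absolute implicit constant. The coefficients of this polynomial are bounded in terms of $k^*$. Hence $W_1(\hat\mu,\mu)\le O(1/k^*)+o(1)$.

For the converse, let $k\ge4$ be the least even integer above $k^*$. Let $\mu$ and $\nu$ be the laws of $|\cos(2\pi\ell/k)|$ and $|\cos(2\pi(\ell+\frac12)/k)|$, with $\ell$ uniform in $[k]$. Their even moments agree below order $k$, and both have second moment $\frac12$.

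The Chebyshev polynomial $T_k$ equals $1$ on the support of $\mu$ and $-1$ on the support of $\nu$. So the $k$-th moments differ, and Theorem 1.3(b) applies. The function $(1-x^2)T_k(x)$ is $(k+2)$-Lipschitz on $[0,1]$, and its means under $\mu$ and $\nu$ are $\frac12$ and $-\frac12$. Thus $W_1(\mu,\nu)\ge1/(k+2)$. ∎
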